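# Linear Time Approximation Algorithms for Hypergraph Matchings from Local Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted matching problem in hypergraphs of rank $k$, or weighted $k$-set packing, asks for disjoint edges of maximum total weight. Most approximation algorithms for it search for small augmentations and take polynomial time of large degree. We prove for every fixed $k$ that a performance ratio achieved by local algorithms, for every bound on the degree and every finite set of weights, is achieved up to any fixed $\varepsilon>0$ in deterministic linear time on all hypergraphs of rank $k$. This applies to every local search with augmentations of bounded size. For weighted 3-set packing and weighted 3-dimensional matching we obtain the ratio $\frac23-\varepsilon$ in linear time. This equals the best published ratio in polynomial time.

## 1 Introduction

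A hypergraph $G=(V,E)$ has *rank* $k$ if each of its $m$ edges has at most $k$ vertices. A *matching* is a set of pairwise disjoint edges. Given positive edge weights $w$, the weighted matching problem asks for a matching of the largest weight $\mathrm{opt}(G)$. An algorithm has *performance ratio* $\alpha$ if it always achieves weight at least $\alpha\cdot\mathrm{opt}(G)$. We regard $k$ as a constant, so linear time means time $O(m)$.

For graphs, the greedy algorithm has ratio $\frac12$. Drake and Hougardy [5] were the first to exceed this ratio in linear time. They observed that augmentations with two new edges suffice for the ratio $\frac23$, and they reached $\frac23-\varepsilon$ while inspecting only linearly many of them. Duan and Pettie [6] later reached $1-\varepsilon$ in linear time, using the duality theory of matchings.

For $k\ge3$ the problem is NP-hard, and the greedy ratio is $\frac1k$. Augmentations of bounded size give $\frac2k-\varepsilon$ for unit weights (Hurkens and Schrijver [12]) and $\frac2{k+1}-\varepsilon$ for general weights (Berman [3]). Augmentations of logarithmic size give $\frac3{k+1}-\varepsilon$ for unit weights (Cygan [4]). For rank 3 and general weights, the best published ratio is $\frac23-\varepsilon$. It is due to Wang, Yu and Yu [16], and the exponent of their running time is $4^{O(1/\varepsilon)}$.

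For $k\to\infty$, Hajiaghayi and Mittal [10] and Hu et al. [11] showed that the best ratio in polynomial time is $(4+o(1))/k$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. One algorithm of [10] attains this asymptotic ratio in randomized linear time. For $k=3$ we know of no earlier linear time algorithm that is proved to beat $\frac13$ on hypergraphs of unbounded degree.

We show that the passage from short augmentations to linear time in [5] is an instance of a general principle. An algorithm is *local* if it decides on each edge from a neighborhood of constant radius, with the help of random labels. Section 2 gives the exact definition. The radius may depend arbitrarily on the maximum degree and on the set of weights.

**Main Theorem.** *Let $k\ge2$ and $0<\alpha\le1$. Suppose that for every $\Delta$ and every finite set $\Omega$ of weights, some local algorithm has performance ratio $\alpha$ on the hypergraphs of rank $k$ with degrees at most $\Delta$ and weights in $\Omega$. Then for each $\varepsilon>0$ there is a deterministic linear time algorithm with performance ratio $\alpha-\varepsilon$ on all weighted hypergraphs of rank $k$. If the assumption holds for one set $\Omega$, then the conclusion holds for weights in $\Omega$.*

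**Corollary.** *For fixed $k\ge3$ and $\varepsilon>0$, the following performance ratios are achieved in deterministic linear time:*

*(a) $\frac23-\varepsilon$ for rank 3 and arbitrary weights;*

*(b) $\alpha-\varepsilon$ for rank $k$, if for some $t$ and some positive function $\varphi$ the ratio $\alpha$ holds for all local optima of $\sum_e\varphi(w(e))$ under augmentations with at most $t$ new edges;*

*(c) $\frac2k-\varepsilon$ for rank $k$ and unit weights, and $\frac2{k+1}-\varepsilon$ for rank $k$ and arbitrary weights.*

The constant factors in our running times are far too large for practical use. The theorem does not cover the logarithmic augmentations of [4]. For large $k$, the randomized algorithm of [10] has a better ratio than (c).

Our algorithm extracts a constant number of subhypergraphs of bounded degree and runs a local algorithm on each. We do not prove that any of them contains a nearly optimal matching. We prove that many copies of one of them can be rewired into a hypergraph that does, without changing any neighborhood of small radius. A local algorithm cannot notice the rewiring, so it must already do well on the subhypergraph. The rewiring is possible once the subhypergraph agrees with an optimal matching in a constant number of statistics. We reach this agreement by guessing signs and computing a constant number of greedy matchings.

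Several ingredients have a history. Indistinguishability arguments for local algorithms go back to Angluin [1], and switchings that preserve neighborhoods were used by Fagin, Stockmeyer and Vardi [7]. The gap between two thresholds in Section 5 is a standard device, used for matchings in [2]. Our iteration resembles the proof of the weak regularity lemma [8] and uses the approximate projections of Kakade, Kalai and Ligett [13]. Steps that approach an unknown optimal matching also occur in [10].

Section 2 contains the definitions. Section 3 turns short augmentations into local algorithms and is needed only for the Corollary. Section 4 gives the rewiring argument. Section 5 presents the algorithm and proves the Main Theorem.

## 2 Preliminaries

Edges are nonempty, and parallel edges are allowed. The *degree* of a vertex is the number of edges containing it. The *distance* of two edges is their distance in the graph that joins intersecting edges. We work on a word RAM, and input weights are integers that fit into a word.

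By $\Omega$ we denote a finite set of positive rationals. After scaling we may assume $\Omega\subset(0,1]$, and we write $w_{\min}$ for its least element. Let $\mathcal H(k,\Delta,\Omega)$ be the class of hypergraphs of rank $k$ with degrees at most $\Delta$ and weights in $\Omega$.

A *local algorithm* for this class has a *radius* $r$ and a finite set of labels. Each edge receives an independent uniform label, and one more independent uniform label is shared by all edges. Whether an edge $e$ is output depends only on two things:

- the shared label;
- the isomorphism class of the weighted and labeled hypergraph, rooted at $e$, formed by the edges at distance at most $r$ from $e$.

The output must always be a matching. The algorithm has performance ratio $\alpha$ if its expected weight is at least $\alpha\cdot\mathrm{opt}(H)$ for every $H$ in the class.

Randomness of this kind is easy to remove.

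**Lemma 1.** *Let the edges of a hypergraph of bounded rank and degree receive independent uniform labels from a fixed finite set, and let $\rho$ be a constant. In linear time one can list a constant number of labelings with the following property. If $Z$ is a sum of terms, each depending only on the labels within distance $\rho$ of some edge, then the average of $Z$ over the list is $\mathbb E Z$.*

*Proof.* Color the edges greedily with a constant number of colors so that distinct edges at distance at most $2\rho$ get different colors. List all labelings that are constant on each color class. In a uniformly random member of the list, the labels on which any one term depends are independent and uniform. □

## 3 Short Augmentations

Let $A$ be a matching. For a set $X$ of edges, let $N(X)$ be the set of edges of $A$ that meet an edge of $X$. Given a positive function $\varphi$ on the weights, write $\varphi(e)$ for $\varphi(w(e))$ and $\varphi(X)=\sum_{e\in X}\varphi(e)$. A matching $X$ is a *$\varphi$-augmentation* if $\varphi(X)>\varphi(N(X))$. Performing it replaces $A$ by $(A\setminus N(X))\cup X$.

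The first lemma follows a familiar pattern; compare Nguyen and Onak [15].

**Lemma 2.** *For all $k,\Delta,\Omega,\varphi,t$ and $\delta>0$ there is a local algorithm for $\mathcal H(k,\Delta,\Omega)$ with the following property. Its output $A$ determines a set $U$ of edges such that $\mathbb E\,w(U)\le\delta\cdot\mathrm{opt}(H)$ and every $\varphi$-augmentation with at most $t$ edges contains an edge of $U$.*

*Proof.* Call a set of edges *connected* if it is connected under the relation of having distance at most 2. Let $U$ be the union of all connected $\varphi$-augmentations with at most $t$ edges. The components of a set $X$ have disjoint sets of neighbors in $A$. Hence every $\varphi$-augmentation has a component that is a $\varphi$-augmentation. This gives the last assertion.

Start with $A=\emptyset$ and proceed in rounds. In each round, activate every edge independently with probability $\frac12$. Perform every component of the active edges that is a $\varphi$-augmentation with at most $t$ edges. These augmentations do not interfere, and a round needs only a bounded radius.

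A given connected $\varphi$-augmentation with at most $t$ edges is performed with probability at least a positive constant. As $\Omega$ is finite, it raises $\varphi(A)$ by at least a positive constant. So the expected increase of $\varphi(A)$ in a round is at least a constant times the expected size of $U$ before that round.

We always have $\varphi(A)=O(\mathrm{opt}(H))$. The average of $\mathbb E|U|$ over the first $Q$ rounds is therefore $O(\mathrm{opt}(H)/Q)$. Take $Q$ large, and use the shared label to stop before a uniformly random one of these rounds. □

In the rest of this section $k=3$ and $\varphi(w)=w^{12/7}$. A *star* is a matching whose edges all meet one edge of $A$, so it has at most nine vertices. Its *gain* is $w(S)-w(N(S))$.

The plan is to run local search for $\varphi$ and then choose stars greedily. These two phases, the exponent $\frac{12}7$ and the form of the inequality in Lemma 4 are due to Wang, Yu and Yu [16]. We include a proof because we need a version that is local. We write $x^+=\max(x,0)$.

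**Lemma 3.** *Let $1\le d\le3$. For $i\le d$ let $w_i>0$ and $\mu_i,s_i\ge0$ with $\mu_i+s_i\le\varphi_i:=w_i^{12/7}$. Put*
$$Y=\sum_i(\mu_i+s_i)-\max_i s_i,\qquad f_i=\frac{w_i}{24}\Big(5+\frac{17\mu_i+7s_i}{\varphi_i}\Big).$$
*If $0\le u\le Y^{7/12}$, then*
$$u\le\sum_if_i+\frac16\max_i\Big(1-\frac{s_i}{\varphi_i}\Big)\Big(u-\sum_{j\ne i}w_j\Big)^+ .$$

*Proof.* The case $Y=0$ is trivial. The left side grows faster in $u$ than the right side, and the statement is invariant under scaling. So assume $u=Y=1$.

From $Y\le\sum_i\varphi_i$ we get $\sum_iw_i\ge1$, and hence $(1-\sum_{j\ne i}w_j)^+\le w_i$. Since $\frac7{24}>\frac16$, lowering an $s_i$ does not increase the right side. Put $w_j=\mu_j=s_j=f_j=0$ for $d<j\le3$. Lowering the largest $s_i$ to the second largest does not change $Y$. We may thus assume that the maximum of $s_1,s_2,s_3$ is attained twice.

Let $z_i=s_i+\frac{17}7\mu_i$ and renumber so that $z_1\ge z_2\ge z_3$. Then $z_1>0$, so $w_1>0$. For $0\le y\le1$ and $w_i>0$, the weighted AM–GM inequality gives
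$$f_i-\frac{1-y}6w_i\ \ge\ \frac12\Big(\frac5{12}\,yw_i+\frac7{12}\,z_iw_i^{-5/7}\Big)\ \ge\ \frac12\,y^{5/12}z_i^{7/12}.\tag{1}$$
The outer inequality also holds for the added indices. The choice $y=1$ gives $f_i\ge\frac12z_i^{7/12}$.

Suppose first that $z_2+z_3\ge1$. Then $\sum_i f_i\ge z_2^{7/12}+\frac12z_3^{7/12}$. This function is increasing and concave, so it is at least the smaller of its values at $(1,0)$ and $(\frac12,\frac12)$. These values are $1$ and $\frac32\cdot2^{-7/12}$. The second exceeds 1 because $(\frac32)^{12}>2^7$.

Now let $y:=z_2+z_3<1$. From $Y=1$ we get $\mu_1\ge1-y$. Also $s_1\le\max(s_2,s_3)\le y$. Hence $s_1/\varphi_1\le s_1/(\mu_1+s_1)\le y$. Further, $\max_is_i\ge\frac{10}{17}s_1+\frac7{17}s_2$ implies $1\le\frac7{17}z_1+\frac{10}{17}z_2+z_3$.

The right side of the claim is at least $\sum_if_i+\frac{1-y}6(1-w_2-w_3)$. By (1) this is at least
$$\frac12\Big(\frac{17-10z_2-17z_3}7\Big)^{7/12}+\frac{1-y}6+\frac12\,y^{5/12}\big(z_2^{7/12}+z_3^{7/12}\big).$$
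This is a concave function of $(z_2,z_3)$ on the triangle with corners $(1,0)$, $(\frac12,\frac12)$ and $(0,0)$. At the first two corners it takes the two values found above. At the third it equals $\frac12(\frac{17}7)^{7/12}+\frac16$, which exceeds 1 because $(\frac{17}7)^7>(\frac53)^{12}$. □

**Lemma 4.** *Let $A$ and $O$ be matchings in a hypergraph of rank 3 with weights in $\Omega$, and let $\ell\ge1$ be an integer. Suppose that no subset of $O$ with at most $4^\ell$ edges is a $\varphi$-augmentation of $A$. Then $O$ contains disjoint stars of positive gain whose total gain $\Lambda$ satisfies*
$$w(O)\le\Big(\frac32+\frac1{\ell w_{\min}}\Big)w(A)+\frac\Lambda6 .$$

*Proof.* For $o\in O$ and $a\in A$ write $o\sim a$ if they meet. This defines a bipartite graph with degrees at most 3, in which every $o$ has a neighbor. For $o\sim a$ put $\mu^0(o,a)=0$ and
$$\mu^{j+1}(o,a)=\Big(\varphi(o)-\sum_{a'\sim o,\ a'\ne a}\Big(\varphi(a')-\sum_{o'\sim a',\ o'\ne o}\mu^j(o',a')\Big)\Big)^+ .$$
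By induction these numbers are nondecreasing in $j$. We claim that
$$\sum_{o\sim a}\mu^j(o,a)\le\varphi(a)\qquad\text{for }j\le\ell.\tag{2}$$

Expand the recursion, omitting all terms $\mu$ that vanish. This yields a tree, rooted at $a$, whose nodes are copies of edges. It contains fewer than $4^j$ copies of edges of $O$. If $n(\cdot)$ counts copies, then the left side of (2) minus the right side equals
$$\sum_{o\in O}n(o)\varphi(o)-\sum_{a'\in A}n(a')\varphi(a').$$
For $o\sim a'$, each copy of $o$ is adjacent to a copy of $a'$, and no copy of $a'$ is adjacent to two copies of $o$. So $n(o)\le n(a')$. The sets $X_i=\{o:n(o)\ge i\}$ therefore satisfy
$$\varphi(X_i)\le\varphi(N(X_i))\le\varphi(\{a':n(a')\ge i\}).$$
Summing over $i\ge1$ proves (2).

By (2) there is a $j<\ell$ for which the differences $\mu^{j+1}(o,a)-\mu^j(o,a)$ sum to at most $\varphi(A)/\ell\le w(A)/\ell$. Let $\rho(o)$ be the sum of these differences at $o$. Put $\mu=\mu^j$ and $s(a)=\varphi(a)-\sum_{o\sim a}\mu(o,a)\ge0$.

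Fix $o$. Define $Y(o)$ and $f(o,a)$ as in Lemma 3 from the numbers $w(a),\mu(o,a),s(a)$ with $a\sim o$. The recursion, applied at a neighbor with largest $s(a)$, gives $\varphi(o)\le Y(o)+\rho(o)$. Hence $u(o):=\min(w(o),Y(o)^{7/12})$ satisfies
$$u(o)\ge w(o)\big(1-\rho(o)/\varphi(o)\big)\ge w(o)-\rho(o)/w_{\min}.$$

Apply Lemma 3 to $u(o)$ and assign $o$ to a neighbor $a$ attaining the maximum. Put $\sigma(a)=s(a)/\varphi(a)$ and $g(o)=(w(o)-w(N(\{o\})\setminus\{a\}))^+$. Then
$$u(o)\le\sum_{a'\sim o}f(o,a')+\frac{1-\sigma(a)}6\,g(o).$$
Each $a$ has at most three neighbors, so
$$\sum_{o\sim a}f(o,a)\le\frac{w(a)}{24}\big(15+17(1-\sigma(a))+21\sigma(a)\big)=\Big(\frac32-\frac{1-\sigma(a)}6\Big)w(a).$$
Let $S_a$ consist of the edges $o$ that are assigned to $a$ and have $g(o)>0$. Summing over $O$ gives
$$w(O)-\frac{w(A)}{\ell w_{\min}}\le\frac32w(A)+\sum_{a\in A}\frac{1-\sigma(a)}6\Big(\sum_{o\in S_a}g(o)-w(a)\Big).$$
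The last bracket is at most the gain of the star $S_a$. The stars $S_a$ of positive gain are as required. □

**Lemma 5.** *For all $\Delta,\Omega$ and $\varepsilon>0$ there is a local algorithm for $\mathcal H(3,\Delta,\Omega)$ with performance ratio $\frac23-\varepsilon$.*

*Proof.* Let $\delta>0$ be small and let $\ell\ge1/(\delta w_{\min})$. Compute $A$ by Lemma 2 with $t=4^\ell$. If $O$ is an optimal matching, then Lemma 4 applies to $A$ and $O\setminus U$. It gives disjoint stars of total gain $\Lambda$ with
$$w(O)-w(U)\le\big(\tfrac32+\delta\big)\big(w(A)+\Lambda/9\big).$$

Now keep $A$ fixed. Go through the finitely many possible positive gains in decreasing order, spending a constant number of rounds on each. In a round, activate edges as in Lemma 2. Choose every component that is a star of the current gain and shares no vertex with a star chosen earlier.

With enough rounds, any given star of positive gain shares a vertex with a chosen star of at least the same gain, with probability at least $1-\delta$. A chosen star meets at most nine of the stars from Lemma 4. So, given $A$, the chosen stars have expected total gain at least $(1-\delta)\Lambda/9$.

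Insert the chosen stars into $A$ and delete the edges that they meet. The weight rises by at least their total gain. The expected weight of the result is at least $(1-\delta)^2\,\mathrm{opt}(H)/(\frac32+\delta)$. □

## 4 Switchings

In this section we bound the output of a local algorithm on $H$ with the help of a matching that need not belong to $H$.

Let $H\in\mathcal H(k,\Delta,\Omega)$ have its vertices in $V$. Fix a local algorithm for this class with radius $r$ and performance ratio $\alpha$, and put $R=4r+2$. Let $\Gamma$ be any graph on a subset of $V$, and let $\mathcal K$ be the family of its nonempty connected vertex sets of size at most $k$. The *pieces* of a set $e$ of at most $k$ vertices are the components of the subgraph of $\Gamma$ induced by $e\cap V(\Gamma)$.

The *diagram* of $H$ is a graph with a node for each vertex of $H$, for each edge of $H$, and for each set that is a piece of some edge of $H$. Each piece is joined to its vertices. Each edge is joined to its pieces and to its vertices outside $V(\Gamma)$. Nodes are labeled by their kind, and edge nodes also by their weight. One recovers an edge of $H$ by taking the vertices joined to it directly or through a piece.

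The *ball* of a node is the rooted, labeled subgraph induced by the nodes within distance $R$ of it. The ball of an edge determines the hypergraph formed by the edges within distance $r$ of it. It therefore determines the probability that the local algorithm outputs this edge.

An edge of $H$ is *good* if it lies on no cycle of length at most $2R+2$ in the diagram and its vertices outside $V(\Gamma)$ have degree one. Let $F$ be the set of good edges. A *link* $Ke$ is a connection in the diagram between a good edge $e$ and one of its pieces $K$. Its *type* is the isomorphism class of the ball of $e$ with $K$ distinguished.

A *switching* takes two links $Ke$ and $K'e'$ of the same type, where $e$ and $e'$ have distance at least $2R+4$ in the diagram, and replaces them by $K'e$ and $Ke'$. These notions apply in the same way to disjoint unions of diagrams and to the graphs obtained from them by switchings.

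**Lemma 6.** *A switching preserves the isomorphism class of the ball of every node. Good edges stay good, untouched links keep their types, and the two new links have the type of the two old ones.*

*Proof.* Let $I_0$ be the graph without the two links. In $I_0$ the four nodes $K,e,K',e'$ have pairwise distance at least $2R+2$. So every new cycle is longer than $2R+2$, and good edges stay good.

Let $z$ be a node. If its distance in $I_0$ from each of the four nodes is at least $R$, its ball does not change. Otherwise it has distance $d<R$ from exactly one of them, say $a$. Let $b$ and $b'$ be the partners of $a$ before and after the switching.

Before the switching, the ball of $z$ consists of two parts of $I_0$: the neighborhood of $z$ of radius $R$ and the neighborhood of $b$ of radius $R-d-1$. These parts are disjoint and are joined only by $ab$, since otherwise $a$ and $b$ would have distance at most $2R$ in $I_0$. After the switching the same description holds with $b'$ in place of $b$.

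Apply this description to $z=e$ and to $z=e'$. As the two links have the same type, $e$ and $e'$ have isomorphic neighborhoods of radius $R-1$ in $I_0$, and so do $K$ and $K'$.

For general $z$, the pair $\{b,b'\}$ is $\{e,e'\}$ or $\{K,K'\}$. Hence there is an isomorphism from the old ball of $z$ to the new one that fixes the first part and maps $b$ to $b'$. This also proves the claims on types. □

For $K\in\mathcal K$, let $n_{K,b}$ be the number of links of type $b$ at $K$ in the diagram of $H$. Put $n_K=\sum_bn_{K,b}$, so that $n_K\le\Delta$. Partition $\mathcal K$ into *classes* according to the vector $(n_{K,b})_b$. The numbers of types and of classes are bounded in terms of $k,\Delta,\Omega$ and $R$.

**Lemma 7.** *Let $O$ be any family of disjoint subsets of $V$ of size at most $k$. Put $O[K]=1$ if $K$ is a piece of a member of $O$, and $O[K]=0$ otherwise. For every positive integer $D$, the expected weight found by the local algorithm on $H$ is at least*
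$$\alpha\Big(\frac{w(F)}D-\Xi\Big),\qquad\text{where}\quad\Xi=\sum_{\text{classes }P}\Big|\sum_{K\in P}\Big(\frac{n_K}D-O[K]\Big)\Big| .$$

*Proof.* Take $q$ disjoint copies of the diagram, where $q$ is a multiple of $D\cdot\Delta!$. We regard a link as having a piece end and an edge end. A switching pairs four ends anew, and by Lemma 6 every end keeps its type.

For each $K$ with $O[K]=1$ and $n_K>0$, *mark* exactly one piece end at $K$ in every copy. Do this so that each of the $n_K$ links at $K$ is used in $q/n_K$ copies. The piece nodes that carry marks represent pairwise disjoint vertex sets.

Call the good edges of the first $q/D$ copies *targets*, and call the edge ends of their links *requests*. The number of requests of type $b$ minus the number of marks of type $b$ is $q\,\xi_b$, where
$$\xi_b=\sum_{K:\ n_K>0}\frac{n_{K,b}}{n_K}\Big(\frac{n_K}D-O[K]\Big).$$
The factor $n_{K,b}/n_K$ is constant on each class, and its sum over $b$ is 1. Hence $\sum_b|\xi_b|\le\Xi$.

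Treat the requests one at a time. For a request of type $b$ at $e$, look for an unused mark of type $b$ whose current edge has distance at least $2R+4$ from $e$. If there is one, switch the two links. The request is then *served* and the mark is *used*. The link between them is never touched again. If there is no such mark, the request *fails*.

The degrees of the diagram are bounded. So when a request of type $b$ fails, at most $c$ unused marks of type $b$ remain, where $c$ does not depend on $q$. Thus at most $q|\xi_b|+c$ requests of type $b$ fail. In total at most $q\,\Xi+c'$ requests fail, where $c'$ does not depend on $q$.

Let $H'$ be the hypergraph recovered from the final graph. By Lemma 6 it belongs to $\mathcal H(k,\Delta,\Omega)$. Consider the targets all of whose requests were served. Their pieces are distinct marked piece nodes, and their other vertices have degree one. So they form a matching. As all weights are at most 1,
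$$\mathrm{opt}(H')\ge q\,w(F)/D-q\,\Xi-c'.$$

By Lemma 6, every edge of $H'$ is output with the same probability as the edge of $H$ from which it came. So $q$ times the expected weight on $H$ is at least $\alpha\cdot\mathrm{opt}(H')$. Divide by $q$ and let $q$ tend to infinity. □

## 5 The Algorithm

We first treat a fixed set $\Omega$. Assume that for every $\Delta$ there is a local algorithm for $\mathcal H(k,\Delta,\Omega)$ with performance ratio $\alpha$. Let $0<\varepsilon<1$ and fix a rational number $\delta$ with
$$0<\delta\le\frac{\varepsilon\,w_{\min}}{k(3k+6)}.$$

Let $G=(V,E)$ be the input, with $E\ne\emptyset$, and let $O$ be an optimal matching. Compute a maximal matching and let $\tau$ be $k$ times its size. Then every matching has at most $\tau$ edges, and $w(O)\ge w_{\min}\tau/k$.

We identify edges and matchings with their incidence vectors in $\mathbb R^E$. For $x\in\mathbb R^E$ and $T\subseteq V$ put
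$$x(T)=\sum_{e\supseteq T}x_e,\qquad w(x)=\sum_ew(e)x_e .$$
A vector $x$ is *sparse* if $x=k\sum_j\lambda_jM_j$, where the $M_j$ are matchings and the $\lambda_j$ are nonnegative multiples of $1/L$ with sum at most 1. The integer $L$ is a constant chosen later, and no constant chosen before it will depend on it. A sparse vector satisfies $x(\{v\})\le k$ for all $v$, and $\sum_ex_e\le k\tau$.

**Samples.** Let $J=\lceil k^3/\delta\rceil$. We define thresholds $1=\theta_0>\theta_1>\dots>\theta_J$, all reciprocals of integers. Given $\theta_i$ with $i<J$, the constants of *level* $i$ are
$$h=k^2/\theta_i,\qquad\kappa=(kh)^k,\qquad D=\lceil k\kappa^2/\delta^2\rceil,\qquad\Delta=\lceil k^3D/\delta\rceil .$$
The level uses the local algorithm for this $\Delta$, with its radius $r$ and $R=4r+2$. The next threshold $\theta_{i+1}$ is chosen in the proof of Lemma 8. It depends only on $k$, $\delta$ and the constants of level $i$.

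Let $x$ be sparse and fix a level $i$. A set $T$ of one or two vertices is *heavy* if $x(T)\ge\theta_i$, and *light* if $x(T)<\theta_{i+1}$. An edge is *clean* if each of its subsets of size one or two is heavy or light.

Let $\Gamma$ be the graph of heavy vertices and heavy pairs. It has at most $h\tau$ vertices and degrees at most $h$, so $|\mathcal K|\le\kappa\tau$. For $z\in\mathbb R^E$ and $K\in\mathcal K$, let $z[K]$ be the sum of $z_e$ over the edges $e$ that have $K$ as a piece.

Let $X$ be the hypergraph with $DLx_e$ copies of each edge $e$. Label its edges from $\{1,\dots,L\}$, and let $X'$ consist of those with label 1. Let $H$ consist of the clean edges of $X'$ that meet fewer than $\Delta$ other edges of $X'$. We call $H$ a *sample of $x$ at level $i$*. It belongs to $\mathcal H(k,\Delta,\Omega)$, and its matchings are matchings of $G$. Section 4 defines its good edges $F$, its numbers $n_K$ and its classes.

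**Lemma 8.** *For a sparse vector $x$ one can list in linear time a constant number of samples, each with its level, such that one of them satisfies*
$$\frac{w(F)}D-\sum_{K\in\mathcal K}\Big|\frac{n_K}D-x[K]\Big|\ \ge\ w(x)-(3k+4)\delta\tau.\tag{3}$$

*Proof.* An edge fails to be clean at no more than $k^2$ levels. So at some level $i$, the edges that are not clean have total $x$-value at most $k^3\tau/J\le\delta\tau$. Fix this level and choose the labels independently and uniformly. The expected number of edges of $X'$ containing a set $T$ is then $Dx(T)$. We show that
$$\mathbb E|X'\setminus F|\le3\delta D\tau.\tag{4}$$

The edges that are not clean contribute at most $\delta D\tau$. Given that an edge lies in $X'$, it meets in expectation at most $k^2D$ other edges of $X'$. By Markov's inequality, the edges meeting at least $\Delta$ others contribute at most $Dk\tau\cdot k^2D/\Delta\le\delta D\tau$.

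It remains to count the edges of $H$ that are not good. A vertex of $H$ outside $V(\Gamma)$ is light. So the expected number of edges of $H$ that share such a vertex with another edge is at most $Dk\tau\cdot kD\theta_{i+1}$.

Call two vertices *close* if they are equal or have distance at most $k(2R+2)$ in $\Gamma$. Each vertex is close to at most $\beta=(h+1)^{k(2R+2)}$ vertices. Suppose that an edge $f_0$ lies on a cycle of length at most $2R+2$ in the diagram. Let $f_0,\dots,f_j$ be the edge nodes of this cycle in order, so that $0\le j\le R$.

The two neighbors of $f_s$ on the cycle represent disjoint parts of $f_s$. Choose a vertex $u_s$ from the preceding part and a vertex $v_s$ from the following part. A heavy pair in $f_s$ lies inside one piece, and $f_s$ is clean. So $\{u_s,v_s\}$ is light. Between consecutive edge nodes the cycle visits only pieces and vertices. So $v_s$ is close to $u_{s+1}$, with indices taken modulo $j+1$.

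If $j=0$, then $f_0$ contains a light pair of close vertices of $\Gamma$. There are at most $h\tau\beta$ such pairs. The expected number of such edges $f_0$ is at most $h\tau\beta\cdot D\theta_{i+1}$.

If $j\ge1$, we count the sequences in three steps. First choose $(f_0,u_0,v_0)$. Then choose $(u_s,f_s,v_s)$ for $0<s<j$. Finally choose $u_j$ close to $v_{j-1}$, choose $v_j$ close to $u_0$, and choose an edge $f_j$ containing this light pair. The $f_s$ are distinct edges of $X$, so their labels are independent. The expected number of sequences in $X'$ is therefore at most
$$Dk^3\tau\cdot(\beta k^2D)^{j-1}\cdot\beta^2D\theta_{i+1}.$$

Altogether, the expected number of edges of $H$ that are not good is at most $C\theta_{i+1}D\tau$, where $C$ depends only on $k,h,D$ and $R$. We choose $\theta_{i+1}<\min(\theta_i,\delta/C)$. This proves (4).

By (4) we have $\mathbb E\,w(F)\ge Dw(x)-3\delta D\tau$. The number of edges of $X'$ with piece $K$ has mean $Dx[K]$ and variance at most $Dk$. Each edge has at most $k$ pieces. Hence
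$$\mathbb E\sum_{K\in\mathcal K}\big|n_K-Dx[K]\big|\le\kappa\tau\sqrt{Dk}+3k\delta D\tau\le(3k+1)\delta D\tau .$$
So (3) holds in expectation.

The hypergraph $X$ has bounded degree and $O(m)$ edges. The left side of (3) is a sum of terms, each depending only on the labels within a bounded distance of one edge of $X$. Applying Lemma 1 at every level gives the list. □

**Tests.** Lemmas 7 and 8 fit together if $x$ and $O$ have about the same total on each class. We express this condition by inner products.

For $z\in\mathbb R^E$, let $\hat z$ be the vector with a coordinate $\hat z_T=z(T)$ for each nonempty set $T$ of at most $k$ vertices, and with one more coordinate $\hat z_0=w(z)$. On vectors with these coordinates we use the inner product
$$\langle a,b\rangle=\sum_Ta_Tb_T+a_0b_0/\tau .$$
Every matching $M$ has $\|\hat M\|^2\le2^k\tau$. So every sparse $x$ has $\|\hat x\|^2\le k^22^k\tau$.

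The first *test* of a sparse vector $x$ is the vector $g$ whose only nonzero coordinate is $g_0=\tau$. It satisfies $\langle g,\hat z\rangle=w(z)$ and $\|g\|^2=\tau$.

The other tests come from the listed samples of $x$. Let $\partial K$ be the set of neighbors of $K$ in $\Gamma$ outside $K$. Inclusion and exclusion gives
$$z[K]=\sum_{S\subseteq\partial K,\ |K\cup S|\le k}(-1)^{|S|}\,z(K\cup S).$$
All sets $K\cup S$ in this sum lie in $\mathcal K$. So for each listed sample and each choice of signs $\sigma_P\in\{-1,1\}$ for its classes, we obtain a vector $g$ with
$$\langle g,\hat z\rangle=\sum_P\sigma_P\sum_{K\in P}z[K]\qquad\text{for all }z\in\mathbb R^E .$$
It is supported on $\mathcal K$, and its coordinates are integers of absolute value at most $2^k$. These vectors are the remaining tests of $x$.

Thus $x$ has a constant number of tests. Each satisfies $\|g\|^2\le B\tau$, where $B$ is the largest value of $4^k\kappa$ over all levels. The number of tests depends on $L$, but $B$ does not. We say that $x$ *passes* a test $g$ if $\langle g,\hat O-\hat x\rangle\le\delta\tau$.

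**Lemma 9.** *If a sparse vector passes all its tests, then on one of its listed samples the local algorithm of that level finds expected weight at least $(\alpha-\varepsilon)\,w(O)$.*

*Proof.* Let $x$ be the vector and take a sample satisfying (3). The first test gives $w(x)\ge w(O)-\delta\tau$. A suitable choice of signs gives
$$\sum_P\Big|\sum_{K\in P}\big(O[K]-x[K]\big)\Big|\le\delta\tau .$$
Together with (3) and the triangle inequality, this yields
$$w(F)/D-\Xi\ \ge\ w(O)-(3k+6)\delta\tau\ \ge\ (1-\varepsilon)\,w(O).$$
The claim follows from Lemma 7. □

**Passing the tests.** The algorithm does not know $O$, so it cannot evaluate a test. Instead it tries all tests and moves a small step in the direction of each. The procedure in Figure 1 leads back to a sparse vector after such a step. Its constants are
$$\gamma=\frac{\delta^2}{4B},\qquad\eta=\frac1{\lceil4k^22^k/\gamma\rceil},\qquad s=\Big\lceil\frac{4k^22^k}{\eta\gamma}\Big\rceil,\qquad L=\eta^{-s}.$$

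```
Algorithm project (p)
1  x := 0
2  loop
3     M := greedy matching for the edge values <p − x̂, ê>,
           using only edges of positive value
4     if <p − x̂, k·M̂ − x̂> ≤ γτ then return x
5     x := (1 − η)·x + η·k·M
```

**Fig. 1.** Finding a sparse vector that is almost as close to the optimum as $p$.

**Lemma 10.** *If $\|p\|^2\le4k^22^k\tau$, then project executes line 5 at most $s$ times and returns a sparse vector $x$ with*
$$\|\hat x-\hat O\|^2\le\|p-\hat O\|^2+2\gamma\tau .$$

*Proof.* We always have $\|k\hat M-\hat x\|^2\le4k^22^k\tau$. So each execution of line 5 lowers $\|p-\hat x\|^2$ by at least
$$2\eta\gamma\tau-4\eta^2k^22^k\tau\ge\eta\gamma\tau .$$
Hence there are at most $s$ executions, and the result is sparse.

The greedy algorithm has performance ratio $\frac1k$, so $\langle p-\hat x,k\hat M\rangle\ge\langle p-\hat x,\hat O\rangle$. On termination we therefore have $\langle p-\hat x,\hat O-\hat x\rangle\le\gamma\tau$. The claim follows from
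$$\|p-\hat O\|^2=\|p-\hat x\|^2+\|\hat x-\hat O\|^2-2\langle p-\hat x,\hat O-\hat x\rangle .\qquad\square$$

Figure 2 shows the whole algorithm, with $Q=\lceil2^k/(2\gamma)\rceil+2$.

```
Algorithm transfer (G, w)
1  Points := {0}
2  repeat Q times
3     Vectors := { project(p) : p in Points }
4     for every x in Vectors and every listed sample H of x do
5        run the local algorithm of its level on H, with every
         shared label and every labeling given by Lemma 1
6     Points := { x̂ + (δ/B)·g : x in Vectors, g a test of x }
7  return the heaviest matching found in line 5
```

**Fig. 2.** The algorithm for a finite set of weights.

**Theorem 1.** *Suppose that for every $\Delta$ some local algorithm for $\mathcal H(k,\Delta,\Omega)$ has performance ratio $\alpha$. Then transfer runs in linear time and has performance ratio $\alpha-\varepsilon$ on all hypergraphs of rank $k$ with weights in $\Omega$.*

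*Proof.* Every point in line 6 has norm at most $k\sqrt{2^k\tau}+\sqrt\tau$. So Lemma 10 applies to all calls of project. The first call returns a vector $x$ with $\|\hat x-\hat O\|^2\le(2^k+2\gamma)\tau$.

Suppose that a vector $x$ fails a test $g$. Then $p=\hat x+(\delta/B)g$ satisfies
$$\|p-\hat O\|^2\le\|\hat x-\hat O\|^2-\frac{2\delta^2\tau}B+\frac{\delta^2\tau}B=\|\hat x-\hat O\|^2-4\gamma\tau .$$
By Lemma 10, replacing $x$ by project$(p)$ lowers the squared distance from $\hat O$ by at least $2\gamma\tau$. This cannot happen $Q$ times in succession. Hence some vector computed in line 3 passes all its tests. By Lemmas 9 and 1, line 5 then finds a matching of weight at least $(\alpha-\varepsilon)w(O)$.

The algorithm handles a constant number of vectors, samples and tests. Each vector has $O(\tau)$ nonzero coordinates and is stored as a list, and all numbers have $O(\log m)$ bits. The graphs $\Gamma$ and the diagrams have bounded degree. So pieces, types, classes and tests are found in linear time.

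To compute the edge values in project, we radix sort the nonzero coordinates of $p-\hat x$ together with the at most $2^km$ subsets of edges. The coordinates of $p-\hat x$ indexed by vertex sets are bounded and have bounded denominators. Hence only a constant number of different edge values occur, and the greedy matching takes linear time. □

It remains to allow arbitrary weights. We use a known reduction; see Lingas and Di [14] and Gupta and Peng [9].

**Main Theorem.** *Let $k\ge2$ and $0<\alpha\le1$. Suppose that for every $\Delta$ and every finite $\Omega$ some local algorithm for $\mathcal H(k,\Delta,\Omega)$ has performance ratio $\alpha$. Then for each $\varepsilon>0$ there is a deterministic linear time algorithm with performance ratio $\alpha-\varepsilon$ on all weighted hypergraphs of rank $k$. If the assumption holds for one set $\Omega$, then the conclusion holds for weights in $\Omega$.*

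*Proof.* The last sentence is Theorem 1. For the rest, we may assume that $\varepsilon<\alpha/2$ and that $1/\varepsilon$ is a power of two.

Let $w_{\max}$ be the largest weight. Replace $w(e)$ by $\lfloor w(e)m/(\varepsilon w_{\max})\rfloor$ and drop the edges of weight zero. The new weights are integers of size at most $m/\varepsilon$, so their binary lengths can be read from a table. Round each of them down to its leading $1+\log_2(1/\varepsilon)$ bits. Apart from the scaling, each of these two steps loses at most a fraction $\varepsilon$ of the optimum.

Put $b=\lceil\log_2(k/\varepsilon)\rceil$, and let *band* $j$ consist of the edges with weights in $[2^{bj},2^{b(j+1)})$. Try each residue modulo $1/\varepsilon$ and delete the bands whose index has this residue. For some residue this loses at most a fraction $\varepsilon$ of the optimum.

The remaining bands form groups of fewer than $1/\varepsilon$ consecutive bands. After division by a power of two, the weights of a group lie in a finite set $\Omega$ that depends only on $k$ and $\varepsilon$. Renumber the vertices within each group and apply Theorem 1 to it. This takes linear time in total.

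Merge the resulting matchings greedily, beginning with the heaviest group. An accepted edge $e$ meets at most $k$ edges from the matching of the $i$-th lighter group, and each of these weighs at most $2^{-bi}w(e)$. So $e$ excludes weight at most $2\varepsilon w(e)$. The best of the merged matchings therefore achieves the ratio
$$\frac{(\alpha-\varepsilon)(1-\varepsilon)^3}{1+2\varepsilon}\ge\alpha-6\varepsilon .$$
Starting with a smaller $\varepsilon$ completes the proof. □

*Proof of the Corollary.* Part (a) follows from Lemma 5 and the Main Theorem.

For (b), let $H\in\mathcal H(k,\Delta,\Omega)$ have an optimal matching $O$, and take $A$ and $U$ from Lemma 2. A $\varphi$-augmentation remains one when its edges in $A$ are removed from it. Hence the hypergraph $A\cup(O\setminus U)$ contains no $\varphi$-augmentation with at most $t$ edges. By assumption $w(A)\ge\alpha(w(O)-w(U))$. So Lemma 2 gives a local algorithm with performance ratio $\alpha(1-\delta)$, and the Main Theorem applies. The same argument works for a single set $\Omega$.

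For (c) we use two published bounds on local optima. Hurkens and Schrijver [12] proved that for every $\varepsilon>0$ there is a $t$ such that, for unit weights, a matching without augmentations of at most $t$ edges has at least $\frac2k-\varepsilon$ times the maximum size. Berman [3] proved that, for $\varphi(w)=w^2$, a matching without $\varphi$-augmentations of at most $k$ edges has at least $\frac2{k+1}$ times the maximum weight. Apply (b), with $\Omega=\{1\}$ in the first case. □
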